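# Polylogarithmically Many Barrier Functions Suffice for Closed-Form Safety of Constrained Linear Systems Without Chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct closed-form safe controls that are nearly least restrictive and use few barrier functions. The plant is linear and controllable, the state and input constraints are polyhedral with the origin in their interior, and the input set and viability kernel are bounded. The main result also assumes no chattering: the extreme states of the kernel can be kept safe with boundedly many switches per unit time among finitely many affine feedbacks. Then a soft minimum of $O(\log^C(1/\varepsilon))$ affine functions of the plant and controller states certifies the kernel scaled by $1-\varepsilon$, where $C$ depends on the system. The resulting control is feasible, is locally Lipschitz, and satisfies all constraints. In contrast, a polytopic certificate without controller states can require order $\varepsilon^{-(n-1)/2}$ facets, where $n$ is the plant order. The no-chattering assumption holds for exponentially antistable plants with input magnitude and rate limits, and for all-pole plants of any order with output and input limits. Without it, $O(\varepsilon^{-2}\log(1/\varepsilon))$ functions suffice. The polylogarithmic bound is an existence result, and we do not give an efficient synthesis algorithm.

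## I. Introduction

Control barrier functions (CBFs) enforce state constraints by modifying a desired control [2]. If the input is limited, then no control can do so outside the viability kernel, which is the largest set of states from which the constraints can be satisfied forever [3]. One would like a control that certifies nearly all of this set, is always feasible, and is cheap to evaluate.

Rabiee and Hoagg [1] address the last requirement. They make the input a controller state, merge all constraints with a soft minimum, and solve the resulting one-constraint quadratic program in closed form. Their guarantee assumes that the input derivative of the composite barrier function does not vanish on a certain part of its zero-level set. They leave open whether the control dynamics can be designed so that this assumption holds. The size of the certified set is also not quantified.

Several results bear on these questions. Converse theorems provide CBFs but do not bound their complexity [4]. Feasibility for given barrier functions is studied for linear systems in [5] and for the soft minimum in [6]. In [7], a control plan is stored in the controller state, and feasibility follows from a known backup set. For linear systems, controlled invariant polytopes approximate the kernel [8], and invariant sets can be described implicitly with additional variables [9].

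Accuracy is expensive in the standard constructions. Approximating a convex body in $\mathbb R^n$ to within $\varepsilon$ takes order $\varepsilon^{-(n-1)/2}$ facets in general [10]. Storing an input sequence on a fixed time grid removes $n$ from the exponent, but the grid can require order $\varepsilon^{-1/2}$ intervals. Section VI gives one plant for which both lower bounds hold.

This article shows that control dynamics can reduce the count to a power of $\log(1/\varepsilon)$. The result applies to controllable linear plants with polyhedral constraints that hold strictly at the origin, bounded inputs, a bounded kernel, and no chattering. The control is the formula from [1], with additional integrators that are each driven by their own surrogate input. The feasibility assumption from [1] is proved rather than assumed. To our knowledge, no polylogarithmic bound was known for these kernels in general dimension, even with only input constraints.

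The controller states serve as an extended formulation, that is, a description of a polytope as the projection of one with fewer facets. Ben-Tal and Nemirovski [11] obtained logarithmic size in this way for the Euclidean ball. We use the factorization method of Yannakakis [12], the small formulations of cyclic polytopes from [13], and a maximum-volume argument from [14]. The passage from discrete-time to continuous-time invariance is the Euler technique in [8]. The new ingredient is a proof that free switching times cost only polylogarithmically many inequalities, even under state constraints.

Section IV converts a contractive polytope into a closed-form safe control. Section V proves the result on switching times. Section VI combines them to obtain the main result and presents the lower bounds.

## II. Notation

Vector inequalities are componentwise, $\mathbf 1$ is a vector of ones, and sums of sets are Minkowski sums. The letters $C$ and $c$ denote positive constants that can change from line to line. They can depend on the plant, the constraints, and the data in (A3) below, but not on the accuracies $\varepsilon$ and $\delta$. We write $a\asymp b$ if $cb\le a\le Cb$.

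For $\rho>0$, define
$$
\operatorname{softmin}_\rho(b_1,\ldots,b_L)\triangleq-\frac1\rho\log\sum_{i=1}^L e^{-\rho b_i}.
$$
This function is smooth and concave, and it lies between $\min_i b_i-(\log L)/\rho$ and $\min_i b_i$.

The *extension complexity* $\operatorname{xc}(\mathcal P)$ of a polytope $\mathcal P$ is the least number of facets of a polytope that maps affinely onto $\mathcal P$. It does not increase under affine images or affine sections. It is subadditive under Cartesian products, and thus under Minkowski sums.

**Proposition 1.** Every bounded subset of a finite-dimensional space contains a basis of its span in which each member of the subset has coordinates in $[-2,2]$.

*Proof.* Choose a basis from the subset whose volume is at least half of the supremum, and apply Cramer's rule. ∎

## III. Problem Formulation

Consider
$$
\dot x=Ax+Bu, \tag{1}
$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The safe set and the set of admissible inputs are
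$$
\mathcal S_{\rm s}\triangleq\{x: H_xx\le\mathbf 1\},\qquad \mathcal U\triangleq\{u:H_uu\le \mathbf 1\}.
$$

### A. Preliminary Definitions and Results

A trajectory of (1) with measurable input is *admissible* if $x(t)\in\mathcal S_{\rm s}$ and $u(t)\in\mathcal U$ throughout. The *viability kernel* $\mathcal V$ is the set of initial states of admissible trajectories on $[0,\infty)$. We make the following assumptions:

- **(A1)** $(A,B)$ is controllable.
- **(A2)** $\mathcal U$ and $\mathcal V$ are bounded.

Then $\mathcal V$ is compact and convex, and $0\in\operatorname{int}\mathcal V$.

**Definition 1.** Fix finitely many affine feedbacks $u=K_ix+v_i$, called *modes*. A *$k$-maneuver* is an admissible trajectory that consists of at most $k$ arcs, each of which follows one mode. The switching times are arbitrary.

Modes can describe saturated inputs, motion along a state constraint, and linear backup controls. The no-chattering assumption is as follows:

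- **(A3)** There exist a finite set of modes, an integer $k$, and $T>0$ such that $\mathcal V$ is the closed convex hull of the initial states of the $k$-maneuvers of duration $T$ that end in $\mathcal V$.

Assumption (A3) is used only where it is stated. The next result verifies it for three classes of plants of arbitrary order. The proof is in Appendix A.

**Proposition 2.** Let $\mathcal U$ be bounded. Then (A2) and (A3) hold in each of the following cases:

(a) *Input limits.* All eigenvalues of $A$ have positive real part, and $\mathcal S_{\rm s}$ is bounded and contains $-\int_0^\infty e^{-At}Bu(t)\,{\rm d}t$ for every input with values in $\mathcal U$.

(b) *Magnitude and rate limits.* The plant is $\dot x_1=A_1x_1+B_1x_2$, $\dot x_2=u$, and $\mathcal S_{\rm s}=\mathcal X_1\times\mathcal X_2$. The sets $\mathcal X_2$ and $\mathcal U$ are bounded boxes, and $(A_1,B_1,\mathcal X_1,\mathcal X_2)$ satisfies (a) in place of $(A,B,\mathcal S_{\rm s},\mathcal U)$.

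(c) *Output and input limits.* The plant is $\chi({\rm d}/{\rm d}t)z=u$, where $\chi$ is a monic real polynomial of degree $n$ and $x=(z,\ldots,z^{(n-1)})$. The constraints confine $z$ and $u$ to bounded intervals.

Intersecting $\mathcal S_{\rm s}$ with a box that contains $\mathcal V$ changes neither $\mathcal V$ nor (A3). Thus, we assume from now on that $\mathcal S_{\rm s}$ is bounded. We also scale time so that $T=1$.

### B. Control Objective

For $\varepsilon\in(0,1/4)$, define
$$
\mathcal T_\varepsilon\triangleq(1-\varepsilon)(\mathcal V\times\mathcal U).
$$
The objective is a closed-form control that satisfies the constraints from every initial pair $(x,u)\in\mathcal T_\varepsilon$, and that leaves the desired control essentially unchanged on $\mathcal T_\varepsilon$. We measure its size by the number of functions in the soft minimum.

## IV. Closed-Form Control from a Contractive Polytope

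**Definition 2.** A polytope $\mathcal C$ with $0\in\operatorname{int}\mathcal C$ is *contractive* if there exist $\tau>0$ and $\theta\in(0,1)$ such that $\mathcal C\subseteq\theta\mathcal S_{\rm s}$ and, for each $x\in\mathcal C$, there exists $u\in\theta\,\mathcal U$ with
$$
x+\tau(Ax+Bu)\in\theta\mathcal C. \tag{2}
$$

By convexity, $(\tau,\theta)$ can be replaced by $(s\tau,1-s(1-\theta))$ for any $s\in(0,1]$.

Take a polytope with $\operatorname{xc}(\mathcal C)$ facets that maps onto $\mathcal C$. Work in its affine hull, and place the origin at an interior point that maps to $0$. This yields
$$
\mathcal C=\{x:\ E_xx+E_\xi\xi\le\mathbf 1\text{ for some }\xi\in\mathbb R^q\}, \tag{3}
$$
where the inequality has $\operatorname{xc}(\mathcal C)>q$ rows and a bounded solution set.

Consider the control dynamics
$$
\dot u=\hat u_1,\qquad \dot\xi=\hat u_2. \tag{4}
$$
The cascade of (1) and (4) has the form $\dot{\hat x}=\hat f(\hat x)+\hat g\hat u$, where $\hat x\triangleq(x,u,\xi)$. Let $b_1,\ldots,b_L$ be the entries of
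$$
\mathbf 1-H_xx,\qquad \mathbf 1-H_uu,\qquad \mathbf 1-E_x\big(x+\tau(Ax+Bu)\big)-E_\xi\xi,
$$
and define
$$
\hat h\triangleq\operatorname{softmin}_\rho(b_1,\ldots,b_L),\qquad \hat{\mathcal H}\triangleq\{\hat x:\hat h(\hat x)\ge0\}. \tag{5}
$$

Let $\hat u_{\rm d}(x,u)$ be a locally Lipschitz desired value of $\dot u$, and let $a,\nu,\gamma>0$. The closed-form control from [1], with weight $\nu$ on $\hat u_2$, is
$$
\hat u_1=\hat u_{\rm d}+\lambda\,(\partial_u\hat h)^{\rm T},\qquad \hat u_2=\nu^{-1}\lambda\,(\partial_\xi\hat h)^{\rm T}, \tag{6}
$$
where
$$
\begin{aligned}
\omega&\triangleq L_{\hat f}\hat h+(\partial_u\hat h)\hat u_{\rm d}+a\hat h,\\
\lambda&\triangleq\frac{\max\{-\omega,0\}}{\|\partial_u\hat h\|^2+\nu^{-1}\|\partial_\xi\hat h\|^2+\gamma^{-1}\hat h^2},
\end{aligned} \tag{7}
$$
and $\lambda\triangleq0$ wherever $\omega\ge0$.

**Theorem 1.** Assume (A1) and (A2). Let $\mathcal C\supseteq(1-\varepsilon/2)\mathcal V$ be a contractive polytope. Then there exists $\tau>0$ such that the following hold for all sufficiently large $\rho$:

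(a) $\hat{\mathcal H}$ is compact. If $\hat h(\hat x)=0$ and $L_{\hat f}\hat h(\hat x)\le0$, then $L_{\hat g}\hat h(\hat x)\ne0$.

(b) The control (6) is locally Lipschitz. Every closed-loop solution that starts in $\hat{\mathcal H}$ exists for all $t\ge0$ and remains in $\hat{\mathcal H}$. In particular, $x(t)\in\mathcal S_{\rm s}$ and $u(t)\in\mathcal U$.

(c) For each $(x,u)\in\mathcal T_\varepsilon$, there exists $\xi$ such that $\hat h(x,u,\xi)>0$.

(d) For each $\hat u_{\rm d}$, there exist $a_0,\Gamma>0$ such that, for all $a\ge a_0$ and all $\nu,\gamma>0$, the bound $\|\hat u_1-\hat u_{\rm d}\|\le\Gamma\nu$ holds at every $\hat x\in\hat{\mathcal H}$ with $(x,u)\in\mathcal T_\varepsilon$.

*Proof.* Decrease $\tau$, and adjust $\theta$ accordingly, until $\theta\ge1-\varepsilon/4$ and $\tau(Ax+Bu)\in(\varepsilon/4)\mathcal V$ on $\mathcal V\times\mathcal U$. Define $\eta\triangleq(1-\theta)/2$, and let $\rho\ge(\log L)/\eta$.

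Suppose that $x\in\theta\mathcal S_{\rm s}$, $u\in\theta\,\mathcal U$, and (2) holds. Scaling (3) provides $\xi$ such that all $b_i\ge1-\theta$. Thus,
$$
\hat h(x,u,\xi)\ge\eta. \tag{8}
$$

To prove (a), note that all $b_i$ are nonnegative on $\hat{\mathcal H}$, so $\hat{\mathcal H}$ is compact. Let $\hat x\in\hat{\mathcal H}$. Then $x^+\triangleq x+\tau(Ax+Bu)\in\mathcal C$. Definition 2 and (8) provide $\hat x^+=(x^+,u^+,\xi^+)$ with $\hat h(\hat x^+)\ge\eta$. If $\hat h(\hat x)=0$ and $L_{\hat g}\hat h(\hat x)=0$, then concavity yields
$$
\tau L_{\hat f}\hat h(\hat x)=\hat h'(\hat x)(\hat x^+-\hat x)\ge\eta>0.
$$

To prove (b), note that (a) implies $\omega>0$ wherever the denominator in (7) vanishes. Thus, $\lambda$ is locally Lipschitz. Along solutions,
$$
\dot{\hat h}\ge-(a+\gamma^{-1}\lambda\hat h)\hat h,
$$
so $\hat h$ remains nonnegative. Compactness excludes finite escape.

To prove (c), let $(x,u)\in\mathcal T_\varepsilon$. Then $x+\tau(Ax+Bu)\in(1-3\varepsilon/4)\mathcal V\subseteq\theta\mathcal C$, so (8) holds for some $\xi$.

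To prove (d), let $\Gamma_0>0$ bound $|L_{\hat f}\hat h+(\partial_u\hat h)\hat u_{\rm d}|$ on $\hat{\mathcal H}$, and let $a_0\triangleq2\Gamma_0/\eta$. If $\hat h(\hat x)\ge\eta/2$, then $\lambda=0$. Otherwise, (8) and concavity in $\xi$ imply that $\|\partial_\xi\hat h\|\ge\eta/(2\operatorname{diam}\hat{\mathcal H})$. Since $\lambda\le\nu\Gamma_0/\|\partial_\xi\hat h\|^2$ and $\partial_u\hat h$ is bounded, the result follows. ∎

Part (a) is the feasibility assumption of [1]. To interpret (d), let $u_{\rm d}(x)$ be a smooth desired control. As in [1], let $\hat u_{\rm d}=u_{\rm d}'(x)(Ax+Bu)+\sigma(u_{\rm d}(x)-u)$, where $\sigma>0$. While $(x,u)\in\mathcal T_\varepsilon$, the error $u-u_{\rm d}(x)$ decays exponentially to a ball of radius $\Gamma\nu/\sigma$, and $\nu$ can be chosen arbitrarily small.

## V. Maneuvers with Free Switching Times

Let $\mathcal R\subset\mathbb R^{2n}$ be the set of endpoint pairs $(x(0),x(1))$ of all admissible trajectories on $[0,1]$. This set is compact and convex, and (A1) implies that $0\in\operatorname{int}\mathcal R$. Let $\mathcal M\subseteq\mathcal R$ be the set of endpoint pairs of the $k$-maneuvers. The main result of this section does not require (A3).

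**Theorem 2.** Assume (A1), and let $\mathcal S_{\rm s}$ and $\mathcal U$ be bounded. Fix $k$ and a finite set of modes. For each $\delta\in(0,1/4)$, there exists a polytope $\mathcal P$ such that
$$
\mathcal M\subseteq\mathcal P\subseteq(1+\delta)\mathcal R,\qquad \operatorname{xc}(\mathcal P)\le C\log^C(1/\delta).
$$

We factor the slack of a maneuver in the inequalities that define $\mathcal R$. The obstacle is that a cluster of switches has polynomially many relevant positions. We show that each inequality is nearly tight at only boundedly many of these positions. Time invariance then allows one description of the cluster to serve for all positions.

It suffices to consider small $\delta$. Let $N$ be the power of two with $\delta^{-3}\le N<2\delta^{-3}$. The *grid* is $N^{-1}\mathbb Z$. A *grid interval* has its endpoints on the grid and has length at most one.

### A. Compressible Functions

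In this section, *few* means at most $C\log^C(1/\delta)$. All constants are uniform over the intervals and classes that we introduce.

**Definition 3.** A nonnegative function $S(y,\mu)$ on a product of two sets is *compressible* if there exist few pairs of nonnegative functions $p_i(y)$, $q_i(\mu)$ such that
$$
\Big|S(y,\mu)-\sum_ip_i(y)q_i(\mu)\Big|\le C\delta^2S(y,\mu).
$$

The following rules are immediate:

- A sum of few compressible functions is compressible, and so is a product of two.
- Compressibility is preserved by substituting for each variable a function of that variable alone. It is also preserved by multiplying by a nonnegative function of one variable.
- If one of the two sets is divided into few parts, then it suffices to prove compressibility on each part.

Let $\mathcal E$ be the solution space of a fixed real homogeneous linear differential equation of order $D$ with constant coefficients. This space is closed under translation, differentiation, and averaging of translates. The next result is proved in Appendix B.

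**Lemma 1.** The following hold for $G\in\mathcal E$, with constants that depend on $\mathcal E$:

(a) If $G\ne0$, then $G$ has at most $C$ zeros in $[-1,1]$.

(b) If $J\subseteq J'\subseteq[-1,1]$ are intervals with $|J'|\le12|J|$, then
$$
\max_{J'}|G|\asymp\max_J|G|\asymp\frac1{|J|}\int_J|G|.
$$

(c) For $t\in(0,1]$, $\ \max_{[0,t]}|G|\asymp\sum_{i<D}|G^{(i)}(0)|\,t^i$.

(d) Let $Z\subset[-1,1]$ be an arithmetic progression of grid points. Then $(d,G)\mapsto G(d)$ is compressible on $Z\times\{G\in\mathcal E:G\ge0\text{ on }Z\}$.

We choose $\mathcal E$ to contain the constants and every entry of $x(t)$ and $x(-t)$, for every solution $x$ under every mode.

### B. Slack Signals and Multipliers

A *slack signal* on an interval $I$ is a function
$$
y(t)=\begin{bmatrix}\beta\mathbf 1-H_xx(t)\\ \beta\mathbf 1-H_uu(t)\end{bmatrix},
$$
where $\beta\in\mathbb R$ and $(x,u)$ is any trajectory of (1) with bounded input. Slack signals form a linear subspace of the vector-valued space $L^\infty(I)$.

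Since $\mathcal S_{\rm s}$ and $\mathcal U$ are bounded, $y$ determines $(x,u,\beta)$. For the same reason, a nonnegative slack signal is either zero or has $\beta>0$ with $(x,u)/\beta$ admissible. The *boundary data* of $y$ are $\beta$ and the states at the two ends of $I$.

A linear functional on $L^\infty(I)$ is *positive* if it is nonnegative on nonnegative signals. A *multiplier* on $I$ is a positive functional whose value on a slack signal depends only on the boundary data.

Translates of multipliers are multipliers. The restriction $y\mapsto\mu(1_Jy)$ of a multiplier to a subinterval $J$ is also a multiplier, because a slack signal on $J$ with zero boundary data extends by zero to one on $I$. Thus, cutting $I$ into pieces expresses $\mu(y)$ as a sum of terms of the same kind.

Let $\mathcal Y_j(I)$ be the set of slack signals on a grid interval $I$ with the following properties:

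- $\beta=1+2\delta$ and $y\ge\delta\mathbf 1$.
- At most $j$ marked points in $\operatorname{int}I$, called *knots*, divide $I$ into arcs. On each arc, the trajectory follows one mode and every entry of $y$ is monotone.
- The mode changes only at grid points.

On each arc, $y$ and its first $D$ derivatives are bounded by $C$.

**Lemma 2.** The function $\mu(y)$ is compressible if $y$ ranges over the members of $\mathcal Y_j(I)$ that have no mode change, and $\mu$ ranges over all positive functionals.

*Proof.* On each grid cell, replace $y$ by its value at the left endpoint. The relative error is at most $C/(N\delta)\le C\delta^2$, and positivity gives the same relative error in $\mu(y)$. The resulting expression is $\sum_l\sum_d w_{l,d}(\mu)y_l(d)$, where $w_{l,d}\ge0$. After a translation, apply Lemma 1(d) to $y_l(d)$. The sum over $d$ is absorbed into the factors that depend on $\mu$. ∎

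### C. Induction on the Number of Knots

**Proposition 3.** For each fixed $j$ and every grid interval $I$, the function $\mu(y)$ is compressible, where $y\in\mathcal Y_j(I)$ and $\mu$ is a multiplier on $I$.

*Proof.* Lemma 2 covers signals without knots. Assume that the result holds for $j-1$, and let $y$ have at least one knot. Let $\Delta$ be the least power of two that is at least $2/N$ and at least the diameter of the set of knots. There are few values of $\Delta$, so we fix one.

*Step 1: Knots in a known place.* Suppose that all knots lie in a fixed grid interval $J$ of length at most $C\Delta$. Cut $I$ at the ends of $J$, and cut $J$ at grid points into boundedly many pieces of length at most $\Delta/2$.

If $\Delta>2/N$, then the knots have diameter greater than $\Delta/2$. Thus, each piece has at most $j-1$ knots, and the induction hypothesis applies. If $\Delta=2/N$, then no piece has a mode change in its interior, and Lemma 2 applies.

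*Step 2: Reduction to shifts.* Let $r$ be the distance from the set of knots to the endpoints of $I$. If $r\le200\Delta$, then fix the nearer endpoint and apply Step 1.

Otherwise, let $W$ be the power of two with $r/20<W\le r/10$, so that $W>10\Delta$. Let $t_1$ be the first knot, and let $t_0$ be the largest multiple of $W$ that does not exceed $t_1$. There are few values of $W$. Since $t_1$ is within $21W$ of an endpoint, each $W$ allows boundedly many values of $t_0$. Fix $W$ and $t_0$, and translate time so that $t_0=0$.

There are no knots outside $I'\triangleq[-2W,2W]$. By Lemma 2, it suffices to consider multipliers $\mu$ on $I'$. Write
$$
y=\tilde y(\cdot-d),\qquad d\in Z\triangleq\Delta\mathbb Z\cap[0,W],
$$
where $d$ is the largest multiple of $\Delta$ that does not exceed $t_1$. We call $\tilde y$ the *pattern*. It is defined on $[-9W,9W]$, and its knots lie in $[0,2\Delta]$.

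Fix the modes to the left and right of $[0,2\Delta]$. Define $z(\tilde y)\triangleq(\tilde x(0),\tilde x(2\Delta))$, where $\tilde x$ is the state of the pattern. For real $d\in[-W/2,3W/2]$, the boundary data of $\tilde y(\cdot-d)$ on $I'$ are obtained from $z(\tilde y)$ by flowing along these two modes. Hence,
$$
0\le\mu\big(\tilde y(\cdot-d)\big)=F\big(z(\tilde y),d\big), \tag{9}
$$
where $F$ depends on $\mu$, is affine in $z\in\mathbb R^{2n}$, and satisfies $F(z,\cdot)\in\mathcal E$ for all $z$. We show that (9) is compressible as a function of $(\tilde y,d)$ and $\mu$, where $d\in Z$.

*Step 3: Few classes of comparable patterns.* Let $G(t)$ be an entry of $\tilde y(-t)$ or $\tilde y(2\Delta+t)$ for $t\in(0,8W]$. Then $G$ is a monotone member of $\mathcal E$ on this interval, and $G\ge\delta$. For $t\le4W$, the value $G(t)$ is the maximum of $G$ on either $[0,t]$ or $[t,2t]$. Thus, Lemma 1(b) and (c) yield
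$$
G(t)\asymp\sum_{i<D}\big(|G^{(i)}(0)|+\delta\big)t^i. \tag{10}
$$

The numbers $|G^{(i)}(0)|+\delta$ lie in $[\delta,C]$, and so do the means of the entries of $\tilde y$ over $[0,2\Delta]$. Classify patterns by the dyadic ranges of all these numbers. There are few classes, so we fix one.

By (10), two patterns $\tilde y,\tilde y'$ in the class are pointwise comparable on $[-4W,4W]\setminus[0,2\Delta]$. Their integrals over $[0,2\Delta]$ are also comparable. Therefore, for all $t\in I'$ and $d\in Z$,
$$
\int_{d-\Delta}^{d+\Delta}\tilde y(t-s)\,{\rm d}s\le C\int_{d-3\Delta}^{d+3\Delta}\tilde y'(t-s)\,{\rm d}s.
$$
Both sides are slack signals, and their boundary data are the integrals of the boundary data. Applying $\mu$ yields
$$
\int_{d-\Delta}^{d+\Delta}F(z(\tilde y),s)\,{\rm d}s\le C\int_{d-3\Delta}^{d+3\Delta}F(z(\tilde y'),s)\,{\rm d}s. \tag{11}
$$

Fix a pattern $\tilde y_0$ in the class, and define $M\in\mathcal E$ by
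$$
M(d)\triangleq\frac1\Delta\int_{d-\Delta}^{d+\Delta}F(z(\tilde y_0),s)\,{\rm d}s.
$$
Apply (11) in both directions and use Lemma 1(b). There exist $c_1,C_1>0$ such that, for every pattern in the class and every $d\in Z$,
$$
c_1M(d)\le\max_{s\in J}F(z(\tilde y),s)\le C_1M(d), \tag{12}
$$
where $J$ is either $[d-\Delta/2,d]$ or $[d,d+\Delta/2]$.

If $M$ vanishes at a point of $Z$, then (12) and analyticity imply that (9) is zero on the whole class. We discard such $\mu$, and thus assume that $M>0$ on $Z$.

*Step 4: At most one exceptional shift.* For all $\mu$ and $d\in Z$, the affine function $z\mapsto F(z,d)/M(d)$ takes values in $[0,C_1]$ on the class. Apply Proposition 1 to the vectors $z(\tilde y)-z(\tilde y_0)$. The class lies in a parallelotope with at most $2n$ coordinates in $[-2,2]$, and each of these affine functions has slope at most $C_1$ in each coordinate.

Divide the parallelotope into boundedly many smaller ones, on each of which every such function varies by at most $c_1/4$. This division does not depend on $\mu$ or $d$. Fix a cell $\mathcal K$ that meets the class, and fix $z_1=z(\tilde y_1)\in\mathcal K$, where $\tilde y_1$ is in the class.

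Call $d\in Z$ *low* if $F(z_1,d)<c_1M(d)$. If $d$ is low, then (12) implies that $F(z_1,\cdot)$ is nonconstant and has a local minimum in $(d-\Delta/2,d+\Delta/2)$. These intervals are disjoint. Lemma 1(a), applied to the derivative, shows that there are at most $C$ low shifts.

In units of $\Delta$, the product of the distances between distinct low shifts is a positive integer that is at most $N^C$. It has at most $C\log N$ prime divisors. Thus, there is a prime of polylogarithmic size modulo which the low shifts are distinct.

Divide the multipliers according to the least such prime. Then divide the shifts according to the residue of $d/\Delta$. This produces few parts. In each part, $d$ ranges over a fixed arithmetic progression $Z'$, which contains at most one low shift for each $\mu$.

*Step 5: Removing the exceptional shift.* If there exists $s\in Z'$ with $F(z_1,s)<c_1M(s)/2$, then define $\psi(z)\triangleq F(z,s)/M(s)$. Otherwise, define $\psi\triangleq0$. Let
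$$
G_z(d)\triangleq F(z,d)-\psi(z)M(d).
$$
This function belongs to $\mathcal E$ and is affine in $z$.

We claim that $G_z\ge0$ on $Z'$ for all $z\in\mathcal K$. In the first case, $G_z(s)=0$. Every other $d\in Z'$ is not low, so
$$
\frac{F(z,d)}{M(d)}\ge\frac{3c_1}4\ge\psi(z).
$$
In the second case, $G_z\ge c_1M/4$ on $Z'$. This proves the claim.

Write $z(\tilde y)=\sum_vt_v(\tilde y)v$ as a convex combination of the vertices of $\mathcal K$. Then
$$
F(z(\tilde y),d)=\psi(z(\tilde y))\,M(d)+\sum_vt_v(\tilde y)\,G_v(d). \tag{13}
$$
Lemma 1(d) implies that $M(d)$ and each $G_v(d)$ are compressible as functions of $d$ and $\mu$.

It remains to consider $\psi$ in the first case. The shift $s$ and the number $M(s)$ depend only on $\mu$. Moreover, $F(z(\tilde y),s)=\mu^s(\tilde y)$, where $\mu^s$ is the translate of $\mu$ to $I'-s$. Cut this interval at $0$ and $2\Delta$.

After extension by zero, the two outer terms are positive functionals on the fixed intervals $[-4W,0]$ and $[2\Delta,4W]$. The pattern has no mode change there, so Lemma 2 applies. The middle term is a multiplier on the fixed interval $[0,2\Delta]$, so the argument in Step 1 applies.

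Thus, $\psi(z(\tilde y))$ is compressible, and so is (13). ∎

### D. Proof of Theorem 2

Consider a $k$-maneuver. Keep its initial state, and round its switching times down to the grid. The two switching signals differ on a set of measure at most $k/N$, so Grönwall's inequality implies that the state changes by at most $C/N$.

Each time in a rounded arc is within $1/N$ of the original arc. Thus, the state and input constraints are violated by at most $C/N\le\delta$. Mark as knots the switching times and the critical points of the nonconstant slack entries on each arc. By Lemma 1(a), the slack signal with $\beta=1+2\delta$ belongs to $\mathcal Y_j([0,1])$, where $j\le C$.

Define the bounded set $\mathcal R^\circ\triangleq\{w:w^{\rm T}e\le1\text{ for all }e\in\mathcal R\}$, and let $e(y)\triangleq(x(0),x(1))$. For $w\in\mathcal R^\circ$, the linear functional $y\mapsto\beta-w^{\rm T}e(y)$ is nonnegative on nonnegative slack signals.

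Krein's extension theorem states that a positive linear functional on a subspace has a positive extension if the subspace contains an interior point of the positive cone [16, Chapter V]. The constant signal $\mathbf 1$ is such a point. Hence, the functional extends to a multiplier.

Proposition 3 now provides nonnegative vectors $p(y),q(w)\in\mathbb R^r$, where $r\le C\log^C(1/\delta)$, such that
$$
\big|\beta-w^{\rm T}e(y)-q(w)^{\rm T}p(y)\big|\le C_2\delta^2. \tag{14}
$$
Delete the products that vanish identically, and scale the others so that $\sup_yp_i(y)=1$. Then (14) implies that $q$ is bounded.

Apply Proposition 1 to the vectors $(\beta,w,q(w))$. Let $w_1,\ldots,w_{r'}$ correspond to the basis, where $r'\le r+2n+1$. Let $\Pi$ be the set of $(e,p)$ such that $p\in[0,1]^r$ and
$$
\big|\beta-w_i^{\rm T}e-q(w_i)^{\rm T}p\big|\le C_2\delta^2,\qquad i=1,\ldots,r'.
$$
By (14), the projection of $\Pi$ onto $e$ contains the endpoint pairs of all rounded maneuvers. Conversely, if $(e,p)\in\Pi$, then for all $w\in\mathcal R^\circ$,
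$$
w^{\rm T}e\le\beta-q(w)^{\rm T}p+2r'C_2\delta^2\le1+3\delta.
$$
Thus, $e\in(1+3\delta)\mathcal R$. In particular, $\Pi$ is a polytope, and it has at most $2r+2r'$ facets.

Finally, add a cube of radius $C/N$ to the projection. The sum contains $\mathcal M$. Since $0\in\operatorname{int}\mathcal R$, the sum is contained in $(1+4\delta)\mathcal R$. Replacing $\delta$ by $\delta/4$ yields the result. ∎

## VI. Safety with Few Barrier Functions

### A. From Maneuvers to a Contractive Polytope

The next two results assume (A1) and (A2). The first one approximates the kernel by concatenating logarithmically many unit steps.

**Lemma 3.** Let $\delta\in(0,1/4)$, and let $\mathcal P\subseteq(1+\delta)\mathcal R$ be a polytope. Assume that for each $x\in\mathcal V$, there exists $x'\in\mathcal V$ with $(x,x')\in\mathcal P$. Then there exists a polytope $\mathcal Q$ such that
$$
(1-2\delta)\mathcal V\subseteq\mathcal Q\subseteq\mathcal V,\qquad \operatorname{xc}(\mathcal Q)\le C\log(1/\delta)\operatorname{xc}(\mathcal P).
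$$

*Proof.* Choose $\kappa>0$ such that $(0,-\kappa x)\in\mathcal R$ for all $x\in\mathcal S_{\rm s}$. Define
$$
\theta_i\triangleq\max\{0,\,1-\delta(1+\kappa)^i\},
$$
and choose $H\le C\log(1/\delta)$ such that $\theta_H=0$.

Suppose that $(x_i,x_{i+1})\in\mathcal R$ for $i=0,\ldots,H-1$. Since $0\le\theta_i-\theta_{i+1}\le\kappa(1-\theta_i)$,
$$
(\theta_ix_i,\theta_{i+1}x_{i+1})\in\theta_i\mathcal R+(1-\theta_i)\mathcal R=\mathcal R.
$$
Thus, $(1-\delta)x_0$ can be steered admissibly to the origin, so it belongs to $\mathcal V$.

Let $\mathcal Q_0$ be the set of $x_0$ that begin a sequence with $(x_i,x_{i+1})\in\mathcal P$ for all $i<H$. Then $\mathcal V\subseteq\mathcal Q_0$ and $\operatorname{xc}(\mathcal Q_0)\le H\operatorname{xc}(\mathcal P)$. The preceding argument shows that $\mathcal Q\triangleq\frac{1-\delta}{1+\delta}\mathcal Q_0$ has the required properties. ∎

An approximation of $\mathcal V$ need not be invariant. The next result restores invariance with boundedly many additional inequalities.

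**Lemma 4.** There exists $c_0\in(0,1)$ with the following property. If $\mathcal Q$ is a polytope with $(1-c_0\varepsilon^2)\mathcal V\subseteq\mathcal Q\subseteq\mathcal V$, then there exists a contractive polytope $\mathcal C\supseteq(1-\varepsilon)\mathcal V$ with $\operatorname{xc}(\mathcal C)\le\operatorname{xc}(\mathcal Q)+C$.

*Proof.* Let $A+BK$ be Hurwitz. For small $\tau_0>0$, the matrix $I+\tau_0(A+BK)$ maps a Lyapunov ellipsoid into its interior. The same holds for a sufficiently close polytope $\mathcal D$. Scale $\mathcal D$ so that $\mathcal D\subseteq\frac12\mathcal S_{\rm s}$ and $K\mathcal D\subseteq\frac12\mathcal U$. By convexity, there exists $c_2>0$ such that, for all $\tau\in(0,\tau_0]$,
$$
\big(I+\tau(A+BK)\big)\mathcal D\subseteq(1-c_2\tau)\mathcal D.
$$

For $v\in\mathcal V$, let $\bar u\in\mathcal U$ be the mean over $[0,\tau]$ of an input that keeps the state in $\mathcal V$. Then
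$$
v+\tau(Av+B\bar u)\in\mathcal V+C_3\tau^2\mathcal D.
$$
Let $\tau\triangleq\varepsilon\min\{1,\tau_0,c_2/(2C_3+2)\}$. Choose $c_0$ so that $c_0\varepsilon^2\mathcal V\subseteq\tau^2\mathcal D$, which implies that $\mathcal V\subseteq\mathcal Q+\tau^2\mathcal D$. Define
$$
\mathcal C\triangleq(1-\varepsilon)\mathcal Q+\varepsilon\mathcal D.
$$
Then $(1-\varepsilon)\mathcal V\subseteq\mathcal C\subseteq(1-\varepsilon/2)\mathcal S_{\rm s}$.

For $x=(1-\varepsilon)v+\varepsilon w$ with $v\in\mathcal Q$ and $w\in\mathcal D$, let $u\triangleq(1-\varepsilon)\bar u+\varepsilon Kw$. Then $u\in(1-\varepsilon/2)\mathcal U$, and
$$
x+\tau(Ax+Bu)\in(1-\varepsilon)\mathcal Q+\big[(C_3+1)\tau^2+\varepsilon(1-c_2\tau)\big]\mathcal D.
$$
The coefficient of $\mathcal D$ is less than $\varepsilon$. Thus, the right side is a compact subset of $\operatorname{int}\mathcal C$, which implies that $\mathcal C$ is contractive. ∎

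### B. Main Result

**Theorem 3.** Consider (1), where (A1) and (A2) are satisfied. For each $\varepsilon\in(0,1/4)$, there exists a control (4)–(7), with $L$ affine barrier functions and fewer than $L$ controller states, that has properties (a)–(d) of Theorem 1 and satisfies the following:

(a) $L\le C\varepsilon^{-2}\log(1/\varepsilon)$.

(b) If (A3) is also satisfied, then $L\le C\log^C(1/\varepsilon)$.

*Proof.* Let $\delta\triangleq c_0\varepsilon^2/8$. Suppose that $\mathcal P$ satisfies the hypotheses of Lemma 3. Apply Lemma 3, then Lemma 4 with $\varepsilon/2$, and then Theorem 1. This yields a control with
$$
L\le C\log(1/\delta)\operatorname{xc}(\mathcal P)+C.
$$
It has $m+q<L$ controller states, because $H_u$ has more than $m$ rows. It remains to choose $\mathcal P$.

To prove (a), divide $[0,1]$ into $N_0$ equal intervals. Replacing an admissible input by its mean on each interval changes the state by at most $C/N_0$. Consider the trajectories whose input is in $\mathcal U$ and is constant on these intervals, and whose state is in $(1+C/N_0)\mathcal S_{\rm s}$ at the division points. Let $\mathcal P$ be the set of their endpoint pairs plus a cube of radius $C/N_0$. Then
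$$
\mathcal R\subseteq\mathcal P\subseteq(1+C/N_0)\mathcal R,\qquad \operatorname{xc}(\mathcal P)\le CN_0.
$$
Take $N_0=\lceil C/\delta\rceil$.

To prove (b), let $\mathcal P$ be given by Theorem 2. The set of $x$ for which there exists $x'\in\mathcal V$ with $(x,x')\in\mathcal P$ is closed and convex. It contains the initial states described in (A3), so it contains $\mathcal V$. ∎

The initial value of $\xi$ is obtained from one linear program, which maximizes $\min_ib_i$. No optimization is needed after initialization. Evaluating (6) takes one evaluation of $\hat u_{\rm d}$, $L$ exponentials, one logarithm, and $O(L^2)$ arithmetic operations.

### C. Comparison with Static Polytopes and Fixed Time Grids

**Example 1.** Let $n\ge2$, and consider
$$
\dot x_i=ix_i+u,\qquad |x_i|\le2,\qquad |u|\le1,\qquad i=1,\ldots,n. \tag{15}
$$
This plant is controllable and satisfies Proposition 2(a). Thus, Theorem 3(b) applies. △

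The next result uses standard face-counting arguments (see [11], [19]).

**Proposition 4.** The following hold for (15):

(a) If a polytope in $\mathbb R^{n+n_{\rm c}}$ is defined by $L$ inequalities and its projection onto $\mathbb R^n$ lies between $(1-\varepsilon)\mathcal V$ and $\mathcal V$, then
$$
\min\{2^L,(L+1)^{n_{\rm c}+1}\}\ge c\,\varepsilon^{-(n-1)/2}.
$$

(b) Fix a partition of $[0,\infty)$ into $N_0$ intervals. If every state in $(1-\varepsilon)\mathcal V$ has an admissible trajectory on $[0,\infty)$ whose input is constant on these intervals, then $N_0\ge c\,\varepsilon^{-1/2}$.

*Proof.* The substitution $s=e^{-t}$ shows that the support function of $\mathcal V$ is $w\mapsto\int_0^1|\pi_w(s)|\,{\rm d}s$, where $\pi_w(s)\triangleq w^{\rm T}v(s)$ and $v(s)\triangleq(1,s,\ldots,s^{n-1})$. If $\pi_w$ has $n-1$ simple roots $s_i\in(0,1)$, then the Hessian is
$$
2\sum_i\frac{v(s_i)v(s_i)^{\rm T}}{|\pi_w'(s_i)|},
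$$
which has rank $n-1$. Thus, the boundary of $\mathcal V$ has a smooth patch of positive curvature.

Choose $c\,\varepsilon^{-(n-1)/2}$ points on this patch that are $C\sqrt\varepsilon$ apart. For large $C$, the midpoint of any two is in the interior of $(1-\varepsilon)\mathcal V$. Consider a polytope between $(1-\varepsilon)\mathcal V$ and $\mathcal V$. Each chosen point lies on or beyond one of its facets, and no two points share such a facet. Hence, it has at least $c\,\varepsilon^{-(n-1)/2}$ facets.

To prove (a), note that the projection is defined by the extreme nonnegative combinations of the $L$ inequalities that eliminate the $n_{\rm c}$ additional variables. Each combination uses at most $n_{\rm c}+1$ inequalities and is determined, up to scale, by which ones it uses.

To prove (b), note that the corresponding initial states form a zonotope in $\mathcal V$ with $N_0$ generators. It has at most $2N_0^{n-1}$ facets. ∎

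Part (a) applies to the polytope $\{\hat x:\min_ib_i\ge0\}$ from Theorem 1, because each of its interior points belongs to $\hat{\mathcal H}$ for large $\rho$. For (15), a polytopic certificate therefore needs at least $c\log(1/\varepsilon)$ inequalities. If their number is polylogarithmic, then it needs at least $c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ controller states for small $\varepsilon$. These bounds concern polytopes. They do not cover certificates that exploit curved level sets, such as a soft minimum with small $\rho$.

## VII. Concluding Remarks

For linear plants that satisfy (A1) and (A2), control dynamics and additional barrier functions can always be chosen so that the closed-form control from [1] is feasible and nearly least restrictive. Under (A3), Theorem 3 shows that polylogarithmically many barrier functions suffice. Proposition 4 shows that static polytopes and fixed time grids cannot achieve this in general.

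We have not proved the polylogarithmic bound without (A3). State-constrained extremals can switch infinitely often in finite time [15], and the exponent in Theorem 2 grows with the number of switches. Removing (A3) would require describing a whole accumulating sequence of switches at once.

Theorem 3 concerns the dependence on accuracy for a fixed plant. The constants can be large, and the proof does not provide an efficient method for computing the coefficients. In addition, $u$ remains in $\mathcal U$, but the surrogate control is not bounded uniformly in $\varepsilon$ and $\nu$. A physical rate limit should therefore be included in the plant, as in Proposition 2(b).

## Appendix A. Proof of Proposition 2

To prove (a), note that the bounded trajectories are
$$
x(t)=-\int_t^\infty e^{A(t-s)}Bu(s)\,{\rm d}s,
$$
and all of them are admissible. Fix $w\in\mathbb R^n$, and order the vertices of $\mathcal U$. We maximize $w^{\rm T}x(0)$ over $\mathcal V$ by letting $u(s)$ be the first vertex $v$ that maximizes $-w^{\rm T}e^{-As}Bv$.

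This choice changes only at a zero of some function $w^{\rm T}e^{-As}B(v-v')$ that is not identically zero. By Lemma 1(a), the number of changes on $[0,1]$ is bounded independently of $w$. Thus, every linear functional attains its maximum over $\mathcal V$ at the start of a $k$-maneuver that ends in $\mathcal V$. This confirms (A3), with the vertices of $\mathcal U$ as modes.

To prove (b), use the same formula for $x_1(0)$. A linear functional of the initial state is then a sum, over the entries $v$ of $x_2$, of terms
$$
w_0v(0)+\int_0^\infty G(t)v(t)\,{\rm d}t,
$$
where $G$ belongs to a fixed space of the kind in Lemma 1. Take a maximizing trajectory. For each entry, cut $[0,1]$ at the boundedly many zeros of $G$, with no cut if $G=0$.

On a piece where $G\ge0$, replace $v$ by the pointwise largest function that has the same end values and satisfies the magnitude and rate limits. On the other pieces, use the smallest such function. Each replacement has at most three arcs, on which $\dot v$ is zero or extreme. The objective does not decrease, so the corresponding bounded trajectory is again a maximizer. This confirms (A3), with finitely many constant inputs as modes.

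To prove (c), we use the classical comparison argument for the Markov moment problem [18]. The plant is observable from $z$, so $\mathcal V$ is bounded. Choose $T$ small enough that the following hold, where the first two are standard properties of linear equations on short intervals [17]:

- Every nonzero solution of $\frac{\rm d}{{\rm d}t}\chi(-\frac{\rm d}{{\rm d}t})\varphi=0$ has at most $n$ zeros in $[0,T]$.
- On $[0,T]$, the operator $\chi({\rm d}/{\rm d}t)$ is a product of $n$ operators $e\mapsto w_i(e/w_i)'$, where each $w_i$ is smooth and positive.
- Starting in $\mathcal V$, no input in $\mathcal U$ moves $z$ by half the length of its interval within time $T$.

Consider an admissible trajectory $(z,u)$ on $[0,\infty)$. By symmetry, assume that $z(0)$ is in the lower half of its interval. Among the trajectories on $[0,T]$ that have input in $\mathcal U$ and the same initial and final states, let $(\bar z,\bar u)$ maximize $\int_0^T\bar z$.

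A supporting hyperplane to the set of attainable pairs $(x(T),\int_0^Tz)$ shows that $\bar u$ maximizes $\int_0^T\varphi u$ for some $\varphi$ as in the first item. The function $\varphi$ is nonzero because the plant with an output integrator is controllable. Thus, $\bar u$ is bang-bang with at most $n$ switches, and $\bar u-u$ changes sign at most $n$ times.

The difference $e\triangleq\bar z-z$ vanishes with its first $n-1$ derivatives at both endpoints. If $e\ne0$, then Rolle's theorem implies that each of the $n$ first-order factors adds at least one sign change. Since $\chi({\rm d}/{\rm d}t)e=\bar u-u$, it follows that $e$ does not change sign.

Since $\int_0^Te\ge0$, we obtain $\bar z\ge z$, so $\bar z$ satisfies the lower bound. It satisfies the upper bound by the choice of $T$. Thus, every state in $\mathcal V$ starts an $(n+1)$-maneuver that ends in $\mathcal V$. ∎

## Appendix B. Proof of Lemma 1

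The unit sphere of $\mathcal E$ is a compact family of nonzero entire functions. Hurwitz's theorem therefore bounds the number of zeros in the complex disk $|s|\le4$ by a constant $D_1\ge2$. This proves (a).

To prove (b) and (c), rescale the larger interval to unit length. The coefficients of the differential equation then range over a compact set, and so does the position of $J$. Each quantity in the statement is a norm on the $D$ initial values and depends continuously on these parameters. Hence, the norms are uniformly equivalent.

To prove (d), we use two published results:

- For fixed $D_1\ge2$, the convex hull of $\{(i,i^2,\ldots,i^{D_1}):1\le i\le N_1\}$ has extension complexity $O((\log N_1)^{\lfloor D_1/2\rfloor})$ [13].
- If $\operatorname{xc}(\mathcal P)=r$, then the value of an affine function that is nonnegative on $\mathcal P$, at a point of $\mathcal P$, is a sum of $r+1$ products. In each product, one nonnegative factor depends only on the function, and the other depends only on the point [12].

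Together, these results imply that $(d,\pi)\mapsto\pi(d)$ is compressible, where $d\in Z$ and $\pi$ is a polynomial of degree at most $D_1$ that is nonnegative on $Z$.

Now let $G\in\mathcal E$ be nonnegative on $Z$. By homogeneity, assume that $G$ has unit norm. Write $G=\pi\Phi$, where $\pi$ is the real polynomial with leading coefficient $\pm1$ whose roots are the zeros of $G$ in $|s|<4$. Choose the sign so that $\Phi>0$ on $[-1,1]$. Then $\pi\ge0$ on $Z$.

Since $|\pi|\ge1$ on $|s|=5$, the maximum principle yields $|\Phi|\le C$ on $|s|\le5$. In addition, $\Phi\ge c$ on $[-1,1]$. Otherwise, a sequence of such functions, each without zeros in $|s|<4$, would converge there to a function with a zero. By Hurwitz's theorem, the limit would vanish identically, which contradicts the normalization of $G$.

Cover $[-1,1]$ by boundedly many intervals $|d-d_0|\le c_3$, where $d_0\in[-1,1]$. For small $c_3$, Cauchy's estimates yield
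$$
\Phi(d)=\Phi(d_0)\sum_{i\ge1}2^{-i}\big(1+\alpha_i\zeta^i\big),\qquad \zeta\triangleq\frac{d-d_0}{c_3},
$$
where $|\alpha_i|\le1$ and $\alpha_i$ does not depend on $d$. Each term factors as
$$
2(1+\alpha_i\zeta^i)=(1+\alpha_i)(1+\zeta^i)+(1-\alpha_i)(1-\zeta^i).
$$
Truncating the series at $i=\lceil2\log_2(1/\delta)\rceil$ gives relative error at most $C\delta^2$. Thus, $\Phi(d)$ is compressible, and so is $G(d)=\pi(d)\Phi(d)$. ∎

## References

[1] P. Rabiee and J. B. Hoagg, "A closed-form control for safety under input constraints using a composition of control barrier functions," arXiv:2406.16874, 2024.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, pp. 3861–3876, 2017.

[3] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[4] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

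[5] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[6] A. Alan and B. De Schutter, "Uniform feasibility for smoothed backup control barrier functions," arXiv:2511.13499, 2025.

[7] A. Safari and J. B. Hoagg, "Predicted-flow control barrier functions for real-time safe optimal control," arXiv:2606.00297, 2026.

[8] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[9] T. Anevlavis, Z. Liu, N. Ozay, and P. Tabuada, "Controlled invariant sets: Implicit closed-form representations and applications," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[10] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, pp. 227–236, 1974.

[11] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, pp. 193–205, 2001.

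[12] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, pp. 441–466, 1991.

[13] Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich, "Small extended formulations for cyclic polytopes," *Discrete Comput. Geom.*, vol. 53, pp. 809–816, 2015.

[14] T. Rothvoß, "Some 0/1 polytopes need exponential size extended formulations," *Math. Program.*, vol. 142, pp. 255–268, 2013.

[15] H. Robbins, "Junction phenomena for optimal control with state-variable inequality constraints of third order," *J. Optim. Theory Appl.*, vol. 31, pp. 85–99, 1980.

[16] H. H. Schaefer, *Topological Vector Spaces*. Springer, 1971.

[17] W. A. Coppel, *Disconjugacy*, Lecture Notes in Mathematics, vol. 220. Springer, 1971.

[18] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

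[19] M. X. Goemans, "Smallest compact formulation for the permutahedron," *Math. Program.*, vol. 153, pp. 5–11, 2015.
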